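# How Thin Can Extreme Antithesis Be? Negatively Associated Supports of Every Dimension from 1 to k − 1

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iterative Latin hypercube sampling (ILHS) converges to $k$ exchangeable uniform variates that are negatively associated and have a constant sum. Craiu and Meng showed that this limit lives on a fractal of Hausdorff dimension $\log(k!)/\log k$. We determine how far the dimension can be changed without losing any of these properties: for every $k\ge3$, the possible values are exactly those in $[1,k-1]$. At the lower end, the support can consist of countably many line segments of finite total length, together with a set of dimension zero. The main tool is a repair theorem. Started from any vector in the open unit cube, ILHS reaches exact negative association in finitely many steps if and only if the start is negatively associated up to a constant factor. We also prove that every such support needs at least of order $\log\log(1/\delta)$ cubes of side $\delta$ to cover its intersection with the boundary of the unit cube. Our examples need at most a power of $\log(1/\delta)$.

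*Key words and phrases:* Antithetic variates, extreme antithesis, Hausdorff dimension, joint mix, Latin hypercube sampling, negative association.

## 1. Getting Started - Thick and Thin Supports

The antithetic pair $(U,1-U)$ lives on one line segment. With three or more variates, it is much less clear what a good antithetic sampler has to look like.

Call $X=(X_1,\ldots,X_k)$ *balanced* if it is exchangeable, has Uniform$(0,1)$ marginals, and has sum $k/2$. Its correlations are then $-1/(k-1)$, the smallest possible, a property known as *extreme antithesis*. In Monte Carlo one also wants $X$ to be *negatively associated* (NA; Joag-Dev and Proschan (1983)). This means that $\mathrm{Cov}(f(X_I),g(X_J))\le0$ for disjoint index sets $I,J$ and bounded increasing Borel functions $f,g$. Unlike negative correlation, NA survives monotone transformations.

Craiu and Meng (2005) pursued both goals by iterating the ILHS step
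$$LZ=(K+Z)/k,\tag{1.1}$$
where $K$ is a uniformly random permutation of $(0,\ldots,k-1)$, independent of $Z$. From independent uniforms, the iterates converge in law to a balanced NA vector. Craiu and Meng (2006) named its support the *antihype fractal* and found its Hausdorff dimension to be $\log(k!)/\log k$. This is about $1.63$ for $k=3$ and is asymptotic to $k$. Is such a fractal the price of having both properties?

Without NA, much is known. Gaffke and Rüschendorf (1981) and Arvidsen and Johnsson (1982) gave constant-sum samplers on finitely many segments, and Casarin, Craiu, Frattarolo and Robert (2024) developed a general theory of these. Gerow and Holbrook (1996) studied fractal examples, and Bubenik and Holbrook (2007) constructed examples of dimension $k-1$. For copulas with no sum constraint, supports of prescribed dimension go back to Fredricks, Nelsen and Rodríguez-Lallena (2005).

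With NA the choice has been much narrower; see Koike, Lin and Wang (2024). The thinnest examples we know in the literature come from concatenating independent antithetic pairs, plus one antihype triple when $k$ is odd. They are not exchangeable for $k>3$, and their dimension is at least $k/2$.

Our main result builds an NA sampler from small copies of an arbitrary balanced *template*. Throughout, $k\ge3$.

**Theorem 1.** *For every balanced $k$-vector $T$ there is a balanced NA $k$-vector $X$ with the following properties.*

*(a) The law of $X$ is a countable mixture of the laws of $x_i+r_iT$, where $x_i\in R^k$, $r_i>0$ and $\sum_i r_i<\infty$.*

*(b) The support of $X$ is the union of the sets $x_i+r_i\,\mathrm{supp}\,T$, which lie in the open unit cube, and a compact set $F$. As $\delta\to0$, $F$ can be covered by $O((\log(1/\delta))^C)$ cubes of side $\delta$, where $C$ depends only on $k$.*

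**Corollary 1.** *The Hausdorff dimensions of supports of balanced NA $k$-vectors fill exactly the interval $[1,k-1]$. One such support consists of countably many segments of finite total length and a set of dimension zero.*

The route is as follows. Section 2 shows that ILHS can repair an imperfect dependence structure in finite time. Sections 3 and 4 build a thin structure that is good enough to be repaired. Section 5 gives a lower bound showing that $F$ cannot be dispensed with.

## 2. Repairing Dependence with ILHS

### 2.1. Negative association up to a constant

Inequalities between vectors are componentwise, and adding a scalar to a vector adds it to every entry. A *cut* is an ordered pair $(I,J)$ of nonempty complementary subsets of $\{1,\ldots,k\}$. A *test* for the cut consists of an increasing Borel set $A\subset R^I$ and a decreasing Borel set $D\subset R^J$. Write $P_Z(A)$, $P_Z(D)$ and $P_Z(A,D)$ for the probabilities of $\{Z_I\in A\}$, $\{Z_J\in D\}$ and their intersection.

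**Definition 1.** Let $c(Z)$ be the largest $c\in[0,1]$ such that $P_Z(A,D)\ge c\,P_Z(A)P_Z(D)$ for all cuts and tests.

Integrating over level sets gives
$$E[f(Z_I)g(Z_J)]\ge c(Z)\,Ef(Z_I)\,Eg(Z_J)\tag{2.1}$$
for bounded nonnegative $f$ and $g$, with $f$ increasing and $g$ decreasing. In particular, $Z$ is NA if and only if $c(Z)=1$. We use two results of Joag-Dev and Proschan (1983): a uniformly random permutation of fixed numbers is NA, and sums of independent NA vectors are NA.

Put $\eta=1/k!$ and $\epsilon=\eta^3/4$, and let $\ell$ be the least integer with $(1-\eta)^\ell\le\epsilon$.

**Theorem 2.** *If $Z$ takes values in $(0,1)^k$, then*
$$c(L^\ell Z)\ge\min\{1,(1+\eta^2)c(Z)\}\qquad\text{and}\qquad c(LZ)\le2^kc(Z).\tag{2.2}$$
*Hence $L^tZ$ is NA for some finite $t$ if and only if $c(Z)>0$.*

The idea of starting ILHS from a dependent vector appears in Casarin et al. (2024). Constant-factor versions of other negative dependence inequalities were used by Gnewuch and Hebbinghaus (2021).

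### 2.2. Permutations have dependence to spare

A *word* is a possible value of $K_I$, and it is *low* if it avoids $k-1$. Low words exist because $J$ is nonempty. If $u$ is low, then $u+1$ is a word. Every word has probability at least $\eta$. The same terms apply to $J$. Write $\mathrm{osc}\,f$ for the maximum minus the minimum of $f$ over words.

The next proof starts from Joag-Dev and Proschan's device of conditioning on the position of an extreme value.

**Lemma 1.** *If $f$ is increasing on $R^I$ and $g$ is decreasing on $R^J$, then $\mathrm{Cov}(f(K_I),g(K_J))\ge\eta^2\,\mathrm{osc}f\;\mathrm{osc}\,g$.*

**Proof.** By integrating over level sets, we may assume that $f$ and $g$ are indicators that are not constant on words. The covariance is then an integer multiple of $\eta^2$, so it suffices to show that it is positive.

Let $i^*$ be the position of $k-1$ in $K$. Given $i^*$, the other entries are NA, so the conditional covariance is nonnegative. Also, $E[f\mid i^*]$ has a single value $f_0$ when $i^*\in J$, and $E[g\mid i^*]$ has a single value $g_0$ when $i^*\in I$. Thus $(E[f\mid i^*]-f_0)(E[g\mid i^*]-g_0)=0$, and
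$$\mathrm{Cov}(f,g)\ge\mathrm{Cov}(E[f\mid i^*],E[g\mid i^*])=(Ef-f_0)(g_0-Eg).$$
We prove $Ef>f_0$. The same argument applied to $-g$ gives $g_0>Eg$.

Let $u$ be a uniform low word, so that $f_0=Ef(u)$. Let $h$ be independent and uniform on $\{0,\ldots,k-1\}$, and form $u^h$ by adding one to each entry of $u$ that is at least $h$. Every word arises from exactly $|J|$ pairs $(u,h)$, so $u^h$ has the law of $K_I$. Since $u^h\ge u$, we have $Ef\ge f_0$.

Suppose that equality holds. Then $f(u^h)=f(u)$ for all $u,h$, and in particular $f(u+1)=f(u)$. If $u'$ is obtained from $u$ by a transposition of two consecutive values in $\{0,\ldots,k-2\}$, then $u'\le u+1$. Hence $f(u')\le f(u)$, and by symmetry $f(u')=f(u)$. These transpositions connect all low words. So $f$ is constant on low words, and therefore on all words, a contradiction. ∎

Let $Y=\sum_{t=1}^\ell K_t/k^t$, with independent copies $K_t$ of $K$. Then $L^\ell Z$ has the law of $Y+k^{-\ell}Z$, with $Z$ independent of $Y$. Fix a test. For $z\in[0,1]^k$, let $a(z)$, $d(z)$ and $p(z)$ be the probabilities that $Y+k^{-\ell}z$ falls in $A$, in $D$, and in both. Put $\phi(x)=\min(x,1-x)$.

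**Lemma 2.** *Each of $a(\cdot)$ and $d(\cdot)$ varies by at most $\epsilon$ on $[0,1]^k$, and*
$$p(z)\ge a(z)d(z)+\eta^2\phi(a(z))\phi(d(z)).\tag{2.3}$$

**Proof.** The first $t$ permutations determine a cube of side $k^{-t}$ in $R^I$, and these cubes are nested. Call a cube *split* if its top corner is in $A$ and its bottom corner is not. The range of $a(\cdot)$ has length at most the probability that the last cube is split.

A split cube has a split parent. For a low word $u$, the top corner of child $u$ is the bottom corner of child $u+1$, so these two children cannot both be split. The probability in question is therefore at most $(1-\eta)^\ell\le\epsilon$. For $d(\cdot)$, use the complement of $D$.

Next write $Y+k^{-\ell}z=(K_1+Y')/k$, where $Y'\in[0,1]^k$ is NA and independent of $K_1$. Set
$$f(u)=P\{(u+Y'_I)/k\in A\},\qquad g(v)=P\{(v+Y'_J)/k\in D\}.$$
Conditioning on $K_1$ gives $p(z)\ge E[f(K_I)g(K_J)]$. For a low word $u$, either $f(u)=0$ or $f(u+1)=1$. Since $f$ has mean $a(z)$, it follows that $\mathrm{osc}f\ge\phi(a(z))$. Similarly $\mathrm{osc}\,g\ge\phi(d(z))$, and Lemma 1 gives (2.3). ∎

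### 2.3. Proof of Theorem 2

Let $X=Y+k^{-\ell}Z$ and $c'=\min\{1,(1+\eta^2)c(Z)\}$. Put $\tilde a=a(Z)$ and $\tilde d=d(Z)$. Their means are $a=P_X(A)$ and $d=P_X(D)$, and each is within $\epsilon$ of its mean. By (2.3),
$$P_X(A,D)\ge E[\tilde a\tilde d]+\eta^2E[\phi(\tilde a)\phi(\tilde d)].\tag{2.4}$$
We show that $P_X(A,D)\ge c'ad$ in four cases.

*Case 1: $a,d<\eta$.* Here $\tilde a,\tilde d\le1/2$, so the right side of (2.4) is $(1+\eta^2)E[\tilde a\tilde d]$. Now $\tilde a$ is increasing in $Z_I$ and $\tilde d$ is decreasing in $Z_J$, so (2.1) gives the claim.

*Case 2: $a,d>1-\eta$.* The pair $(D^c,A^c)$ is a test for $(J,I)$ that falls under Case 1. Complementing both events preserves their covariance, so
$$P_X(A,D)-ad\ge(c'-1)(1-a)(1-d)\ge(c'-1)ad.$$

*Case 3: one of $a,d$ lies in $[\eta,1-\eta]$.* Say it is $d$; the other case is the same. Then $\phi(\tilde d)\ge\eta/2$. Moreover,
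$$E[\tilde a\tilde d]-ad=E[\tilde a(\tilde d-d)]=-E[(1-\tilde a)(\tilde d-d)]\ge-\epsilon\phi(a).$$
If $a\le1/2$, then $\tilde a\le2/3$ and $\phi(\tilde a)\ge\tilde a/2$. If $a>1/2$, then likewise $\phi(\tilde a)\ge(1-\tilde a)/2$. Either way $E\phi(\tilde a)\ge\phi(a)/2$. So (2.4) gives $P_X(A,D)-ad\ge(\eta^3/4-\epsilon)\phi(a)=0$.

*Case 4: $a<\eta$ and $d>1-\eta$, or the reverse.* Take the first alternative. If the first-level cube of a low word $u$ met $A$, the cube of $u+1$ would lie in $A$, giving $a\ge\eta$. So $X_I\in A$ forces the value $k-1$ of $K_1$ to lie in $I$. The same reasoning shows that $X_J\in D^c$ forces it to lie in $J$. These events are thus disjoint, and $P_X(A,D)=a\ge ad$. For the reverse alternative, the position of the value $0$ shows that $\{X_I\in A^c\}$ and $\{X_J\in D\}$ are disjoint, so $P_X(A,D)=d\ge ad$.

This proves the first inequality in (2.2). For the second, fix an arrangement $u$ on $I$ of the $|I|$ largest values, and an arrangement $v$ on $J$ of the others. Given a test $(A,D)$, define a new test by
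$$A'=\{x:kx-u\in A\cap(0,\infty)^I\},\qquad D'=\{x:kx-v\in D\cap(-\infty,1)^J\}.$$
If $(LZ)_I\in A'$, then $K_I\ge u$, which forces $K_I=u$. So this event equals $\{K_I=u,\ Z_I\in A\}$. Similarly, $\{(LZ)_J\in D'\}=\{K_J=v,\ Z_J\in D\}$. Hence
$$\frac{P_Z(A,D)}{k!}\ge c(LZ)\,\frac{|J|!\,P_Z(A)}{k!}\,\frac{|I|!\,P_Z(D)}{k!}.$$
As $\binom{k}{|I|}\le2^k$, this gives $c(Z)\ge2^{-k}c(LZ)$. Iterating the two inequalities proves the last assertion. ∎

## 3. Digits with Few Exceptions

It remains to find a thin balanced vector with $c>0$, however small. We generate it digit by digit in very large bases, and stop at the first digit outside a small exceptional set. This section constructs the digits.

### 3.1. Adjusting marginals

The *tally* of a finite measure $\lambda$ on integer $k$-vectors is the function $j\mapsto\sum_i\lambda\{w:w_i=j\}$. Suppose the tally equals one on $\{-n,\ldots,n\}$ and zero elsewhere. Then $\lambda$ has mass $(2n+1)/k$. Averaging over coordinate permutations and normalizing gives an exchangeable law with uniform marginals.

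The following lemma, proved in the Appendix, lets us prescribe a small part of such a law freely.

**Lemma 3.** *Let $N\ge5$, and let $p$ be a positive even function on $\{-N,\ldots,N\}$ with $\max p\le(23/22)\min p$. Then $p$ is the tally of a measure, with at most $2N+1$ atoms, on the zero-sum integer vectors in $[-N,N]^k$.*

### 3.2. A coarse boundary and a fine interior

**Lemma 4.** *There are positive integers $m,R$ and a number $\gamma\in(0,1)$, depending only on $k$, with the following property. For an integer $h\ge1$, put $n=mh$ and $b=2n+1$. There is an exchangeable zero-sum vector $W$ whose marginals are uniform on $\{-n,\ldots,n\}$ and which takes at most $Rb$ values. There is also a permutation-invariant set $\mathcal E$ of at most $R$ of these values, such that every cut has sets $\mathcal U\subset\mathbb Z^I$ and $\mathcal V\subset\mathbb Z^J$ satisfying:*

*(i) for all $u\in\mathcal U$ and $v\in\mathcal V$, we have $(u,v)\in\mathcal E$ and $P\{W=(u,v)\}\ge\gamma/b$;*

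*(ii) for every value $w$ of $W$, there are $u\in\mathcal U$ and $v\in\mathcal V$ with $u\ge w_I+\sigma$ and $v\le w_J-\sigma$, where $\sigma=0$ if $w\in\mathcal E$ and $\sigma=1$ otherwise.*

The essential point is that $R$ does not grow with $b$.

**Proof.** Put $q=k-1$, $M=100k^2$, $m=500k^3q$ and $N=n-qh$. We place weight on three kinds of zero-sum vectors.

*The grid.* Let $G$ be the set of zero-sum vectors with entries in $h\mathbb Z\cap[-n,n]$. Its size depends only on $k$. Put $\gamma=1/(100|G|)$ and give each point of $G$ weight $\gamma/k$. The resulting tally $g$ is even and at most $1/100$.

*The rays.* For $1\le r\le M$, let $y^r\in G$ have entries
$$y^r_1=n,\qquad y^r_j=-n/q+2rh\ \ (2\le j<k),\qquad y^r_k=-n/q-2(k-2)rh.$$
For integers $0\le s<qh$, define
$$x^{r,s}=y^r+(-s,s_2,\ldots,s_k),\qquad s_j=\lfloor(s+j-2)/q\rfloor.$$
The $s_j$ sum to $s$ and lie in $[0,h]$. They are all positive when $s\ge q$. Entries $2,\ldots,k$ of $x^{r,s}$ have absolute value at most $n/2+2kMh+h\le N$, while the first entry runs through $N+1,\ldots,n$.

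Give each of $\pm x^{r,s}$ weight $(1-g(n-s))/M$. The tally of the grid and rays together is now exactly one at each $j$ with $N<|j|\le n$. For a fixed sign and a fixed coordinate other than the first, a given integer arises from at most one $r$ and at most $q$ values of $s$. So the rays contribute at most $2q^2/M\le1/50$ to the tally at each point of $[-N,N]$.

*The interior.* The tally still missing on $\{-N,\ldots,N\}$ is even and lies in $[0.97,1]$. Supply it by Lemma 3.

Average the total measure over coordinate permutations and normalize, obtaining the law of $W$. Each point of $G$ has probability at least $\gamma/b$. Let $\mathcal E$ consist of $G$ and all permutations of $\pm x^{r,s}$ with $s<q$. Both counting claims hold with $R=|G|+2kM\,k!$.

For a cut $(I,J)$, define
$$\mathcal U_I=\Big\{u\in(h\mathbb Z\cap[-n,n])^I:\ \sum_iu_i=n\min(|I|,|J|)\Big\},$$
and take $\mathcal U=\mathcal U_I$ and $\mathcal V=-\mathcal U_J$. Every pair $(u,v)$ lies in $G$, which proves (i).

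For (ii), note that any $u'\in(h\mathbb Z\cap[-n,n])^I$ with sum at most $n|J|$ lies below a member of $\mathcal U$: raise its entries by $h$, one at a time. If $w\in G$, we apply this to $u'=w_I$.

Otherwise $w$ is a permuted ray point or a zero-sum integer vector in $[-N,N]^k$. Form $u'$ by rounding the entries of $w_I+\sigma$ up to multiples of $h$. Then $u'\le w_I+h$. Also $u'\le n$, since all entries of $w$ are at most $n-1$ when $\sigma=1$. There are two possibilities.

- Some $j\in J$ has $w_j\ge-N$. Then $\sum_Iw_i=-\sum_Jw_j\le n|J|-qh$. Since $|I|\le q$, the sum of $u'$ is at most $n|J|$.
- Every $j\in J$ has $w_j<-N$. Then, after relabeling, $w=-x^{r,s}$ and $J=\{1\}$. Each $s_j$ is at least $\sigma$, so $u'\le-y^r_I$. The sum of $u'$ is at most $n=n|J|$.

This produces $u$. The three kinds of vectors, and the set $\mathcal E$, are closed under negation. Applying the argument to $-w$ and the cut $(J,I)$ therefore produces $v$. ∎

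## 4. Building the Thin Supports

### 4.1. Adding one digit

Let $Q=[-1/2,1/2]^k$ and $T^\circ=T-1/2$. Take $W$ and $\mathcal E$ from Lemma 4, and let $Z'$ be a random vector in $Q$. With $W$ independent of $Z'$ and $T^\circ$, put
$$Z=\begin{cases}(W+Z')/b,&W\in\mathcal E,\\ (W+T^\circ)/b,&W\notin\mathcal E.\end{cases}\tag{4.1}$$
If $Z'$ is exchangeable with marginals uniform on $[-1/2,1/2]$, then so is $Z$. Each value of $W$ has probability at most $1/b$, so $P(W\in\mathcal E)\le R/b$.

**Lemma 5.** *For every template, $c(Z)\ge(\gamma/b)\min\{1,\ b^2c(Z')/R^2\}$.*

**Proof.** Fix a test, and let
$$\alpha=\max_{u\in\mathcal U}P\{(u+Z'_I)/b\in A\},\qquad\beta=\max_{v\in\mathcal V}P\{(v+Z'_J)/b\in D\}.$$
Choose maximizers $u$ and $v$, and let $\pi$ be the probability that both displayed events occur for this choice. By (i), $P_Z(A,D)\ge\gamma\pi/b$.

Suppose $P(Z_I\in A,\ W\notin\mathcal E)>0$. Then the cube of some digit $w\notin\mathcal E$ meets $A$. By (ii) with $\sigma=1$, the whole cube of some member of $\mathcal U$ lies in $A$, so $\alpha=1$. Consequently, if $\alpha<1$, only exceptional digits contribute to $P_Z(A)$, and (ii) gives
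$$P_Z(A)\le P(W\in\mathcal E)\,\alpha.\tag{4.2}$$
In particular $P_Z(A)\le\alpha$ in all cases. The same statements hold for $D$ and $\beta$.

If $\alpha=1$ or $\beta=1$, then $\pi=\alpha\beta\ge P_Z(A)P_Z(D)$. Otherwise, (4.2) and its counterpart give
$$\pi\ge c(Z')\alpha\beta\ge c(Z')(b/R)^2P_Z(A)P_Z(D).\qquad∎$$

### 4.2. Proof of Theorem 1

Choose bases $b_t$ of the form $2mh+1$ such that $b_1\ge2R$ and
$$b_t^{3/2}\le b_{t+1}\le\gamma b_t^2/R^2.\tag{4.3}$$
This is possible once $b_1$ is large. Put $B_t=b_1\cdots b_t$ and $B_0=1$. Let $W_t$ be the corresponding digits, independent of each other and of $T$, with exceptional sets $\mathcal E_t$. Let $\tau$ be the first $t$ with $W_t\notin\mathcal E_t$. Then $P(\tau>j)\le2^{-j}$, so we may define the zero-sum vector
$$Z=\sum_{t=1}^{\tau}\frac{W_t}{B_t}+\frac{T^\circ}{B_\tau}.\tag{4.4}$$

For a fixed $j$, start from an independent vector uniform on $Q$, which has $c=1$. Apply (4.1) with the digits $W_j,W_{j-1},\ldots,W_1$ in turn. By Lemma 5 and (4.3), an input with $c\ge\gamma/b_{t+1}$ at level $t$ gives an output with $c\ge\gamma/b_t$. The final output is therefore exchangeable, has uniform marginals, and has $c\ge\gamma/b_1$. It equals $Z$ on $\{\tau\le j\}$. Letting $j\to\infty$ shows that $Z+1/2$ is balanced and that $c(Z)\ge\gamma/b_1$.

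The ILHS step preserves balance. By Theorem 2, $X=L^{t_0}(Z+1/2)$ is thus balanced and NA for some finite $t_0$. Its law is a finite mixture of scaled and shifted copies of the law of $Z+1/2$, placed in subcubes of the unit cube. It suffices to check (a) and (b) for $Z$, with $Q$ in place of the unit cube.

On $\{\tau=t\}$, the vector $Z$ is one of at most $R^{t-1}\cdot Rb_t$ shifts of $T^\circ/B_t$. The scale factors sum to at most $\sum_tR^t/B_{t-1}<\infty$, which proves (a). By Lemma 4, a nonexceptional digit has no entry equal to $\pm n$, so each copy lies in the interior of $Q$.

Now consider the compact set
$$F=\Big\{\sum_{t\ge1}w_t/B_t:\ w_t\in\mathcal E_t\text{ for all }t\Big\}.$$
There are finitely many copies at each level, and those at level $t$ lie within sup-distance $1/B_{t-1}$ of $F$. Conversely, every point of $F$ is approached by copies. So the support is the union of $F$ and the copies.

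Finally, $F$ is covered by $R^t$ cubes of side $1/B_t\le\exp\{-(3/2)^{t-1}\}$. Taking $t$ of order $\log\log(1/\delta)$ proves (b). ∎

Formula (4.4) uses almost surely finitely many discrete draws, and one draw of the template. By (a), if $T$ has a density on the hyperplane $\sum_ix_i=k/2$, then so does $X$.

### 4.3. All the dimensions

We now prove Corollary 1. A balanced support projects onto $[0,1]$ and lies in a hyperplane, so its dimension is in $[1,k-1]$. The set $F$ has dimension zero, so the supports of $X$ and $T$ in Theorem 1 have the same dimension. We only need suitable templates.

For the lower end, use the sampler of Arvidsen and Johnsson (1982). With $U$ uniform and braces denoting fractional parts, randomly permute
$$\big(U,\ \{U+\tfrac12\},\ \{2U+\tfrac12\},\ \ldots,\ \{2^{k-3}U+\tfrac12\},\ 1-\{2^{k-2}U\}\big).$$
The identity $\{x\}+\{x+\frac12\}=\{2x\}+\frac12$ shows that the sum is $k/2$. This template lies on finitely many segments. Since $\sum r_i<\infty$, its copies have finite total length.

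For a general $s\in[1,k-1]$, use new bases $b_t=2t+9$, with products $B_t$. Lemma 3 provides two exchangeable zero-sum digits whose marginals are uniform on $\{-t-4,\ldots,t+4\}$.

- The *thin* digit comes from $p=1$ and takes between $b_t$ and $k!\,b_t$ values.
- For the *thick* digit, give every zero-sum vector in the range the same sufficiently small weight, and complete the tally by Lemma 3. Its number of values is of order $b_t^{k-1}$.

Take independent digits $W_t$, thick on a set of indices of density $(s-1)/(k-2)$ and thin elsewhere. Then $T=1/2+\sum_tW_t/B_t$ is balanced.

Since $\log B_t\sim t\log t$, the number of possible strings of $t$ digits is $n_t=B_t^{s+o(1)}$. They correspond to distinct grid cubes of side $1/B_t$ that cover the support, so its dimension is at most $s$.

For the reverse bound, put a measure on the support by choosing each digit uniformly among its possible values. A set of diameter $\rho\in(1/B_{t+1},1/B_t]$ meets at most $3^k$ of the cubes. Its measure is thus at most $3^k/n_t=\rho^{s+o(1)}$. The mass distribution principle (Falconer (2003), Section 4.1) shows that the dimension is at least $s$. ∎

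## 5. A Cautionary Bound at the Boundary

The supports in Theorem 1 meet the boundary of the unit cube only in $F$. This intersection can be very sparse, but it cannot be made arbitrarily sparse.

**Theorem 3.** *Let $k\ge3$, and let $X$ have Uniform$(0,1)$ marginals, constant sum, and $c=c(X)>0$. Suppose that $\nu$ cubes of side $\delta<1$ cover the intersection of its support with the boundary of $[0,1]^k$. Then*
$$\log(1/\delta)\le3^\nu\log(8\nu^2/c).$$
*In particular, $\nu\ge(1-o(1))\log_3\log(1/\delta)$ as $\delta\to0$.*

**Proof.** We use sup-distance, and write $S$ for the support. Fix $x\in S$ and $\xi>0$. The events $\{X_1>1-\xi\}$ and $\{X_j<x_j+\xi\text{ for all }j\ne1\}$ both have positive probability. Since $c>0$, so does their intersection.

Letting $\xi\to0$ gives, by compactness, a point $y\in S$ with $y_1=1$ and $y_j\le x_j$ for $j\ne1$. The sums of $x$ and $y$ agree, so their distance is at most $1-x_1$. In the same way there is $y'\in S$, within distance $x_3$ of $x$, with $y'_3=0$ and $y'_j\ge x_j$ for $j\ne3$.

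For $0<\rho<1$, the event $\{X_1>1-\rho/2,\ X_3<\rho/2\}$ has probability at least $c\rho^2/4$. On this event we have found boundary points $y,y'\in S$, at distance less than $\rho$, with
$$y_2\le X_2\le y_2'.\tag{5.1}$$

Put $\rho_i=\delta^{3^{-i}}$ for $0\le i\le\nu$. At scale $\rho_i$, join two covering cubes if their distance is at most $\rho_i$, and call the connected components *clusters*. These $\nu+1$ partitions are nested, and each has between $1$ and $\nu$ parts. So the partitions at scales $\rho_i$ and $\rho_{i+1}$ coincide for some $i<\nu$. Each of these clusters has diameter at most $2\nu\rho_i$.

Take $\rho=\rho_{i+1}$ above. The points $y$ and $y'$ then lie in one cluster. By (5.1), the event confines $X_2$ to a fixed union of at most $\nu$ intervals, each of length at most $2\nu\rho_i$. Since $X_2$ is uniform, $c\rho_{i+1}^2/4\le2\nu^2\rho_i$. As $\rho_i=\rho_{i+1}^3$, we obtain
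$$c/(8\nu^2)\le\rho_{i+1}\le\delta^{3^{-\nu}},$$
and taking logarithms finishes the proof. ∎

A law with uniform marginals on finitely many segments has only finitely many boundary points in its support, since no segment of positive mass lies in a face of the cube. If its sum is constant, it therefore has $c=0$. By Theorem 2, no finite number of ILHS steps makes it NA. Infinitely many segments are thus necessary in Corollary 1.

## 6. A Puzzle to Take Home

The range of dimensions is settled, but the finest geometry is not. Theorem 3 requires order $\log\log(1/\delta)$ cubes to cover the boundary points, while Theorem 1 uses a power of $\log(1/\delta)$. We have not closed this gap. Our constants also grow very quickly with $k$, so the construction shows what is possible and is not offered as a practical sampler. It would be interesting to find the true boundary rate, even for $k=3$, and a simple sampler that attains it.

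## Appendix

We prove Lemma 3, first for $k=3$. Let $\mathcal C$ be the convex cone of tallies of measures on zero-sum integer triples in $[-N,N]^3$. Write $\chi_r$ for the indicator of $\{-r,\ldots,r\}$, and $e_j$ for the sum of the unit masses at $j$ and $-j$.

Consider the zero-sum triples with $\max_i|w_i|=r\ge1$. Each coordinate equals each of $\pm r$ in $r+1$ of them, and equals each integer strictly between $-r$ and $r$ in two. Their tally is therefore
$$3[(r-1)e_r+2\chi_r].\tag{A.1}$$
Now give each zero-sum triple in $[-r,r]^3$ the weight $\max_i|w_i|$. This is a discrete form of the hexagonal density of Gross and Wagner (1950), also found by Robson (see Bubenik and Holbrook (2007)). Summing (A.1) shows that the tally is $3r(r+1)\chi_r$. In particular, $\chi_N\in\mathcal C$.

Subtracting the weights for $r$ from those for $N$ gives $N(N+1)\chi_N-r(r+1)\chi_r\in\mathcal C$. If $N/2\le r\le N$, then $N(N+1)\le4r(r+1)$, and hence
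$$4\chi_N-\chi_r\in\mathcal C.\tag{A.2}$$

For $N/2<j\le N$, combining (A.1) and (A.2) gives $(j-1)e_j+8\chi_N\in\mathcal C$.

For $0\le j\le N/2$, take the triples $\pm(j,y,-j-y)$ with $-N\le y\le N-j$, counted with multiplicity. Their tally is $(2N+1-j)e_j+2\chi_N+2\chi_{N-j}$. By (A.2), $(2N+1-j)e_j+10\chi_N\in\mathcal C$.

Since $N\ge5$, both cases yield
$$e_j+(20/N)\chi_N\in\mathcal C,\qquad0\le j\le N.\tag{A.3}$$

Put $\Delta=\max p-\min p$. Then $p=(\min p)\chi_N+\sum_{j=0}^N\alpha_je_j$, where $\alpha_j\ge0$ and $\sum\alpha_j\le(N+\frac12)\Delta$. Because $(20/N)(N+\frac12)\Delta\le22\Delta\le\min p$, (A.3) shows that $p\in\mathcal C$.

Symmetrizing and normalizing gives a zero-sum triple whose marginals are proportional to $p$. Since $p$ is even, there is also a zero-sum pair with these marginals. For any $k\ge3$, concatenate independent pairs and triples and rescale the resulting law to obtain tally $p$. Tallies lie in $R^{2N+1}$, so Carathéodory's theorem for cones reduces the number of atoms to at most $2N+1$. ∎
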